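# Projected Model Counting with Multiplicities: A Conditional Treewidth Trichotomy

Claude

*Autonomous unpublished manuscript*

**Abstract.** If $m\ge1$ models of a formula agree on the projection variables, projected model counting counts them as $1$, whereas #SAT counts them as $m$. In this paper, we count them as $\varphi(m)$ for an arbitrary fixed function $\varphi:\mathbb N\to\mathbb Z$, and classify the runtime in terms of the width $k$ of a given tree decomposition. For a polynomial of degree $d\ge1$, the dependence on $k$ is $2^{dk}$, with optimal base under the pathwidth SETH. For every other eventually quasi-polynomial function it is $2^{O(2^k)}$, which is optimal under the pathwidth ETH. For all remaining functions there is no polynomial-time algorithm already at pathwidth 14, unless #SAT has polynomial-size circuits for infinitely many input sizes.

## 1 Introduction

Model counting (#SAT) and projected model counting (PMC) summarize the same data. Given a formula $F$ and a set $P$ of projection variables, every assignment to $P$ has a *multiplicity*, which is the number of models extending it. #SAT adds up the multiplicities, and PMC counts the nonzero ones. On formulas of primal treewidth $k$, the first task takes time single exponential in $k$ [14]. For the second, Fichte, Hecher, Morak, and Woltran [6] gave a double exponential algorithm (see also [5]). Building on Lampis and Mitsou [12], they showed that two exponentials are necessary under the exponential time hypothesis (ETH).

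Other summaries are just as natural. We may count the assignments that determine all auxiliary variables uniquely, or those with at least ten extensions. We may add up squared multiplicities to obtain a collision probability, or add up their bit lengths. Each of these tasks is a problem $\mathrm{PMC}[\varphi]$, which asks for the sum of $\varphi(m)$ over all multiplicities $m$. Which property of $\varphi$ causes the second exponential? Can some $\varphi$ require three exponentials, or something between one and two?

The closest earlier work we know is by Dörfler and Ikenmeyer [4]. They proved that the functions computed by $\mathbb N$-weighted automata are closed under applying $\varphi:\mathbb N\to\mathbb N$ exactly when $\varphi$ is eventually quasi-polynomial ("ultimately PORC"). The same class appears here, and our algorithm uses finite quotients of $\mathbb N$ as they do. Their negative result excludes a representation by automata, but it does not restrict general algorithms for the sum. Our main contribution is therefore the lower bounds.

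**New Contributions.** We cover every function $\varphi:\mathbb N\to\mathbb Z$.

1. If $\varphi$ is a *polynomial* of degree $d\ge1$, we solve $\mathrm{PMC}[\varphi]$ in time $2^{dk}\|F\|^{O(1)}$. The base $2^d$ is optimal under the pathwidth SETH.
2. If $\varphi$ is *eventually quasi-polynomial* but not a polynomial, we solve it in time $2^{O(2^k)}\|F\|^{O(1)}$. The pathwidth ETH excludes dependence $2^{o(2^k)}$, and $\mathrm{FP}\ne\#\mathrm P$ already excludes $2^{O(k)}$.
3. For *every other* $\varphi$, there is no polynomial-time algorithm for pathwidth 14, unless #SAT has polynomial-size circuits for infinitely many input sizes.

Under these hypotheses, the double exponential behavior of PMC is thus shared by all non-polynomial functions for which treewidth helps at all. We do not use ETH, whose refutation was announced in 2026 (see [13]).

The third item is the difficult one, since nothing is known about $\varphi$ except that it lacks a certain form. We use Fourier analysis to show that, at infinitely many scales, a weighted average of the values of any such function acts as a test for zero.

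## 2 Preliminaries

We let $\mathbb N=\{0,1,\dots\}$ and $[n]=\{1,\dots,n\}$. Numbers are written in binary, and logarithms have base 2.

**Counting with Multiplicities.** Formulas are in CNF, have no empty clause, and come with a set $\mathrm{var}(F)$ of variables. Let $P\subseteq\mathrm{var}(F)$. Variables outside $P$ are *hidden*. For $\alpha:P\to\{0,1\}$, let $\mathrm{mult}(\alpha)$ be the number of models of $F$ that extend $\alpha$. For fixed $\varphi:\mathbb N\to\mathbb Z$, the problem $\mathrm{PMC}[\varphi]$ asks for
$$Z_\varphi(F,P)=\sum_{\alpha:P\to\{0,1\}}\varphi(\mathrm{mult}(\alpha)).$$
Subtracting $\varphi(0)$ from $\varphi$ changes the answer by $\varphi(0)2^{|P|}$. Hence, we assume throughout that $\varphi(0)=0$.

**Example 1.** Let $F=\{\neg p\vee a,\ \neg q\vee\neg a,\ a\vee b\}$ and $P=\{p,q\}$. The assignments $00,10,01,11$ to $(p,q)$ have multiplicities $3,2,1,0$. The functions $m$, $\min(m,1)$, and $m^2$ give the answers $6$, $3$, and $14$.

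**Definition 1.** A function $\varphi$ is *eventually quasi-polynomial* if there are $m_0\ge0$, $q\ge1$, and rational polynomials $\varphi_0,\dots,\varphi_{q-1}$ with $\varphi(m)=\varphi_{m\bmod q}(m)$ for all $m\ge m_0$.

For instance, $\min(m,1)$, $m\bmod 2$, and $\lceil m/3\rceil$ have this property. The function $\lfloor m^{3/2}\rfloor$ and the indicator of the primes do not.

**Tree Decompositions and Treewidth.** A *tree decomposition* (TD) of $F$ is a rooted tree whose nodes $t$ carry bags $\chi(t)\subseteq\mathrm{var}(F)$. The variables of each clause must lie in a common bag, and the bags containing a given variable must form a nonempty subtree. The *width* is the largest bag size minus one. If the tree is a path, we have a *path decomposition*.

Every instance includes a TD. We write $k$ for its width and $\|F\|$ for the size of the whole instance. In polynomial time and without increasing $k$, a TD can be made *nice* [3]. Then the root and leaves have empty bags, and every non-leaf node introduces one variable, removes one variable, or joins two children that have the same bag as itself.

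**Computational Complexity.** Consider 3-SAT on $n$ variables with a given path decomposition of width $\mathrm{pw}$. The *pathwidth ETH* [13] excludes time $2^{o(\mathrm{pw})}n^{O(1)}$. The *pathwidth SETH* [11] excludes time $(2-\varepsilon)^{\mathrm{pw}}n^{O(1)}$ for every $\varepsilon>0$. As in [13], we read $o(\cdot)$ effectively. Our reductions start from #SAT, so the weaker counting versions of both hypotheses suffice.

We write $\#\mathrm P\subseteq\text{io-FP/poly}$ if, for some $c$ and infinitely many $s$, a circuit of size $s^c$ solves #SAT on all formulas of size at most $s$. This is false if SAT needs superpolynomial circuits at all large input sizes.

## 3 Dynamic Programming on TDs for Multiplicities

We first describe all multiplicities at once, without regard to efficiency. Consider a node $t$ of a nice TD. Let $F_{\le t}$ consist of the clauses covered by a bag in the subtree of $t$, over the variables of that subtree. Let $P_t$ be the set of its projection variables outside $\chi(t)$. We identify an assignment to $\chi(t)$ with its set $J$ of true variables.

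**Definition 2.** For $\alpha:P_t\to\{0,1\}$ and $J\subseteq\chi(t)$, let $u_\alpha(J)$ be the number of models of $F_{\le t}$ that agree with $\alpha$ and $J$. Let $U_t$ be the multiset of all vectors $u_\alpha$.

Listing 1 gives the counting rules of Samer and Szeider [14], with one additional rule for projection variables.

**Listing 1.** Rules for $U_t$, where $u'$ and $u''$ range over the multisets of the children.

| Node $t$ | Vectors placed in $U_t$ |
|---|---|
| leaf | $u(\emptyset)=1$ |
| introduce $x$ | $u(J)=u'(J\setminus\{x\})$ if $J$ satisfies the clauses covered by $\chi(t)$, and $0$ otherwise |
| remove $x\notin P$ | $u(J)=u'(J)+u'(J\cup\{x\})$ |
| remove $x\in P$ | two vectors, $J\mapsto u'(J)$ and $J\mapsto u'(J\cup\{x\})$ |
| join | $u(J)=u'(J)\,u''(J)$ |

**Observation 1.** *Listing 1 produces $U_t$. At the root, this is the multiset of all multiplicities.*

*Proof.* Within $F_{\le t}$, a variable introduced at $t$ occurs only in clauses covered by $\chi(t)$. A removed variable is either summed over or becomes part of $\alpha$. The two sides of a join share only the variables in $\chi(t)$. At the root, $F_{\le t}=F$ and $P_t=P$. ∎

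**Example 2.** Process the three clauses of Example 1 in separate branches, each ending in the bag $\{a\}$. Their multisets are $\{(1,1),(0,1)\}$, $\{(1,1),(1,0)\}$, and $\{(1,2)\}$. Joining them gives $(1,2),(0,2),(1,0),(0,0)$. Removing $a$ gives $3,2,1,0$.

## 4 Counting with Multiplicities by Dynamic Programming

In this section, $\varphi$ is eventually quasi-polynomial, with parameters $m_0,q$ and polynomials of degree at most $d$. We compress $U_t$ into a table whose number of rows is bounded in terms of $k$.

Write $m\sim m'$ if $m=m'$, or if $m,m'\ge m_0$ and $m\equiv m'\pmod q$. This equivalence relation has $m_0+q$ classes and respects addition and multiplication. On each class, $\varphi$ agrees with a polynomial of degree at most $d$.

**Definition 3.** The *type* of a vector is the vector of the classes of its entries. The *table* at $t$ stores, for every type $\tau$ and every sequence $J_1,\dots,J_j\subseteq\chi(t)$ with $0\le j\le d$, the counter
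$$c_t(\tau;J_1,\dots,J_j)=\sum_{u\in U_t\text{ of type }\tau}u(J_1)\cdots u(J_j).$$

We compute the tables bottom-up. In each rule of Listing 1, the types of the inputs determine the type of each output. At a node with one child, a product $u(J_1)\cdots u(J_j)$ expands into at most $2^j$ such products for $u'$. At a join, it is the corresponding product for $u'$ times that for $u''$.

Thus, the inputs of prescribed types contribute, for each output of the rule, either a sum of at most $2^d$ stored counters or a product of two. We add this contribution to the counter of the resulting type. At the root, the table holds the power sums, up to degree $d$, of the multiplicities in each class. A fixed linear combination of these is $Z_\varphi(F,P)$.

**Example 3.** For PMC, take $m_0=q=1$ and $d=0$. A type is then a set of bag assignments, and we obtain the familiar subset construction (cf. [2]). The intersection count $\mathrm{ipmc}(\sigma)$ stored in [6] is the sum of our counters over the types that contain $\sigma$.

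## 5 Runtime (Upper and Lower Bounds)

**Theorem 1.** *If $\varphi$ is eventually quasi-polynomial, then $\mathrm{PMC}[\varphi]$ can be solved in time $2^{O(2^k)}\|F\|^{O(1)}$. If $\varphi$ is a polynomial of degree $d$, time $2^{dk}\|F\|^{O(1)}$ suffices.*

*Proof.* There are at most $(m_0+q)^{2^{k+1}}$ types and $(d+1)2^{d(k+1)}$ sequences. For each sequence, a node processes every type or every pair of types. Counters have $O(\|F\|)$ bits. For a polynomial, take $m_0=0$ and $q=1$. Then there is only one type, which we need not store. ∎

For the lower bounds, we start with a way to prescribe multiplicities. A *matrix representation* of $f:\{0,1\}^\ell\to\mathbb N$ consists of matrices $M_j(0),M_j(1)\in\mathbb N^{4\times4}$ for $j\in[\ell]$ such that $f(p)$ is a designated entry of $M_1(p_1)\cdots M_\ell(p_\ell)$.

**Lemma 1.** *Given matrix representations of $f,v:\{0,1\}^\ell\to\mathbb N$, we can construct in polynomial time an instance with a path decomposition of width at most 14 such that*
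$$Z_\varphi(F,P)=\sum_p v(p)\,\varphi(f(p)).$$

*Proof.* We first build a formula $F_f$ in which $p$ has exactly $f(p)$ extensions. Use two-bit indices $z_0,\dots,z_\ell$, and fix $z_0$ and $z_\ell$ to the row and column of the designated entry. For each $j$, add a binary number $h_j$, as long as the longest matrix entry, and require
$$h_j<M_j(p_j)[z_{j-1},z_j].$$
The number of choices for the indices and numbers is $f(p)$.

We perform each comparison from the least significant bit. A chain of uniquely determined variables records whether the part of $h_j$ read so far is smaller than the corresponding part of the entry. One step involves eight variables: $p_j$, four index bits, one bit of $h_j$, and two chain variables. The steps form a path decomposition with one segment for each $j$, and $p_j$ lies in all bags of segment $j$.

Build $F_v$ in the same way with fresh auxiliary variables. Let $F=F_f\cup F_v$ and $P=\mathrm{var}(F_v)$. For each $p$, exactly $v(p)$ assignments to $P$ extend $p$ and satisfy $F_v$, and they have multiplicity $f(p)$. All others have multiplicity $0$. Merge the decompositions segment by segment, advancing one at a time. Each merged bag has at most $8+8-1=15$ variables. ∎

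**Observation 2.** *If $\mathrm{PMC}[\varphi]$ can be solved in polynomial time on path decompositions of width at most 14, then $\varphi$ is computable in polynomial time. In particular,*
$$|\varphi(m)|\le 2^{(\log m)^{O(1)}}\quad\text{for all large }m.\tag{1}$$

*Proof.* Lemma 1 with $\ell=1$ and the constant functions $v=1$ and $f=m$ yields $2\varphi(m)$. ∎

Every algorithm excluded below would run in polynomial time at constant width. Hence, in the lower bounds we may assume the conclusions of Observation 2.

Next, we expand $\varphi$ in the binomial basis, as is customary for closure properties of counting classes [4, 8]:
$$\varphi(m)=\sum_{d\le m}\delta_d\binom md,\qquad \delta_d=\sum_{j=0}^d(-1)^{d-j}\binom dj\varphi(j)\in\mathbb Z.$$
A nonzero coefficient $\delta_d$ allows us to divide the width of a #SAT instance by $d$. The idea of distributing consistency checks over several small machines goes back to Kozen [9].

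**Lemma 2.** *Let $G$ be a formula with a path decomposition whose bags have size at most $w$, and let $d\ge1$. In time polynomial in $\|G\|$, $w$, and $d$, we can construct instances $(F_0,P)$ and $(F_1,P)$ with path decompositions of width at most $\lceil w/d\rceil+\lceil\log d\rceil+3$ such that*
$$Z_\varphi(F_0,P)-Z_\varphi(F_1,P)=(-1)^d\,\delta_d\cdot\#\mathrm{SAT}(G).$$

*Proof.* Let the bags be $X_1,\dots,X_T$, and let $b=\lceil w/d\rceil$. By repeating bags, assign every clause to its own bag that covers it. Each variable occupies an interval of bags. We can therefore greedily color the variables by pairs $(g,a)\in[d]\times[b]$ so that the colors within each bag are distinct. We call $g$ the *group* of the variable.

The set $P$ consists of a *copy* $x^t$ for each $t$ and $x\in X_t$, together with *switches* $s_1,\dots,s_d$. We use a hidden selector $z$ of $\lceil\log d\rceil$ bits and hidden variables $y_{t,a}$ for $t\in[T]$ and $a\in[b]$. The formula $F_\pi$ expresses the following conditions.

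1. The selector encodes some $g\in[d]$, and $s_g=1$.
2. If $z=g$ and $x\in X_t$ has color $(g,a)$, then $y_{t,a}=x^t$. If moreover $x\in X_{t-1}$, then $y_{t-1,a}=x^t$.
3. If $z=g$ and no variable of $X_t$ has color $(g,a)$, then $y_{t,a}=0$.
4. Each clause of $G$ is satisfied by the copies belonging to its bag.
5. We have $s_1+\dots+s_d\equiv\pi\pmod 2$.

Conditions 1–3 are written as implications from each value of $z$. Conditions 4 and 5 use chains of uniquely determined hidden variables that hold running disjunctions and parities.

For the decomposition, keep $z$ in all bags and go through the triples $(t,a,g)$ lexicographically. The current bag also contains $y_{t,1},\dots,y_{t,a}$, the variables $y_{t-1,a},\dots,y_{t-1,b}$ if $t>1$, at most one copy, and at most two chain variables. Afterwards, process the switches one at a time. Every bag has at most $b+\lceil\log d\rceil+4$ variables.

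Fix values of the copies that satisfy Condition 4. All other values contribute $\varphi(0)=0$. Let $f_g=1$ if, for each variable in group $g$, all its copies agree, and let $f_g=0$ otherwise. For switches of parity $\pi$, the multiplicity in $F_\pi$ is $\sum_g s_gf_g$. Thus, these values contribute
$$\sum_{s\in\{0,1\}^d}(-1)^{s_1+\dots+s_d}\,\varphi\Big(\sum_g s_gf_g\Big)$$
to the difference. If some $f_g=0$, flipping $s_g$ cancels the terms in pairs. Otherwise, the sum equals $(-1)^d\delta_d$. The latter happens exactly once for each model of $G$. ∎

**Lemma 3.** *Suppose that $\varphi$ satisfies (1) and is not a polynomial. For every large $w$, there is $d\in[w,4w]$ with $\delta_d\neq0$.*

*Proof.* Let $h<w$ be the largest index with $\delta_h\ne0$. Infinitely many coefficients are nonzero, so $h\to\infty$ as $w\to\infty$. If the claim fails for $w$, then $\varphi$ agrees on $\{0,\dots,4h\}$ with a polynomial whose leading term is $\delta_hm^h/h!$. Taking the $h$-th difference with step 4 gives
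$$\sum_{j=0}^h(-1)^{h-j}\binom hj\varphi(4j)=4^h\delta_h .$$
Since $|\delta_h|\ge1$, some $m\le4h$ has $|\varphi(m)|\ge2^h$. For large $h$, this contradicts (1). ∎

**Theorem 2.**

*(a) Let $\varphi$ be a polynomial of degree $d\ge1$, and let $0<\varepsilon<1$. Under the pathwidth SETH, $\mathrm{PMC}[\varphi]$ has no algorithm with runtime $(2^d-\varepsilon)^k\|F\|^{O(1)}$.*

*(b) Let $\varphi$ be any function that is not a polynomial. Under the pathwidth ETH, $\mathrm{PMC}[\varphi]$ has no algorithm with runtime $2^{o(2^k)}\|F\|^{O(1)}$. If $\mathrm{FP}\ne\#\mathrm P$, it has none with runtime $2^{O(k)}\|F\|^{O(1)}$.*

*Proof.* For (a), we have $\delta_d\ne0$, and Lemma 2 gives width $w/d+O(1)$. The algorithm would solve #SAT in time $((2^d-\varepsilon)^{1/d})^w\|G\|^{O(1)}$, and this base is less than 2.

For (b), we may assume that $w$ is large. Find $d$ as in Lemma 3 by computing $\delta_w,\dots,\delta_{4w}$. Lemma 2 now gives width at most $\log w+7$. The first algorithm would solve #SAT in time $2^{o(w)}\|G\|^{O(1)}$. The second would solve it in polynomial time, starting from the decomposition with a single bag. ∎

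Our main result covers all functions to which Theorem 1 does not apply.

**Theorem 3.** *Let $\varphi:\mathbb N\to\mathbb Z$ be any function that is not eventually quasi-polynomial. Unless $\#\mathrm P\subseteq\text{io-FP/poly}$, the problem $\mathrm{PMC}[\varphi]$ has no polynomial-time algorithm on instances with a path decomposition of width at most 14.*

We prove it in Section 6. Together with Theorem 1, it gives the following.

**Corollary 1.** *Assume $\#\mathrm P\not\subseteq\text{io-FP/poly}$. For every $\varphi:\mathbb N\to\mathbb Z$, the following are equivalent:*

1. *$\varphi$ is eventually quasi-polynomial.*
2. *$\mathrm{PMC}[\varphi]$ can be solved in time $2^{O(2^k)}\|F\|^{O(1)}$.*
3. *$\mathrm{PMC}[\varphi]$ is fixed-parameter tractable in $k$.*
4. *$\mathrm{PMC}[\varphi]$ can be solved in polynomial time for $k\le14$.*

## 6 Hardness at Constant Width

We proceed in three steps. First, we construct a weighted average $K(X)$ of values of $\varphi$ that is negligible for all $X\ne0$ in an exponentially large range. Second, we show that we can count subset sums whenever $K(0)$ is not negligible. Third, we show that $\varphi$ is eventually quasi-polynomial if $K(0)$ is always negligible. The division of frequencies into two kinds is borrowed from the Hardy–Littlewood circle method.

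Throughout, $\varphi$ satisfies (1), and $n$ is sufficiently large in terms of $\varphi$. Put
$$Q=2^n,\qquad R=Q^6,\qquad H=1+\max_{m\le2Q^{10}}|\varphi(m)|,\qquad r=\lceil\log(3Q^{21}H)\rceil .$$
By (1), $r=n^{O(1)}$, so $r\le Q/2$. For real $\xi$, write $e(\xi)=\exp(2\pi\mathrm i\xi)$, and let $\mathrm{dist}(\xi)$ be the distance from $\xi$ to the nearest integer. For a finitely supported sequence $(c_j)_{j\in\mathbb Z}$, write $\hat c(\xi)=\sum_jc_je(j\xi)$. Since $c_j=\int_0^1\hat c(\xi)e(-j\xi)\,d\xi$, we have
$$|c_j|\le\max_\xi|\hat c(\xi)|.\tag2$$

**Observation 3.** *Let $c$ be supported on $[-Q^8,Q^8]$, and suppose $|\hat c(\xi)|\le\Lambda2^{-r}$ for all $\xi$. For every integer $b\in[Q^9,Q^{10}]$,*
$$\Big|\sum_jc_j\,\varphi(b+j)\Big|\le\Lambda Q^{-13}.$$

*Proof.* By (2), there are at most $3Q^8$ terms, each of absolute value at most $\Lambda2^{-r}H$. ∎

Let $\omega(y)$ be the probability that $r$ independent uniform elements of $\{0,\dots,R-1\}$ add up to $y$. Then $\omega$ is supported on $[0,Q^7/2)$, and $|\hat\omega|\le1$. The geometric sum bound $|\sum_{y<R}e(y\xi)|\le1/(2\,\mathrm{dist}(\xi))$ gives
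$$|\hat\omega(\xi)|\le2^{-r}\quad\text{whenever }\mathrm{dist}(\xi)\ge1/R.\tag3$$

**Definition 4.** A real number $\theta$ is *minor* if $\mathrm{dist}(x\theta)\ge Q^{-4}$ for all $x\in[Q]$. For real $\theta$ and integers $b\in[Q^9,Q^{10}]$ and $X\in[-Q,Q]$, let
$$K_{b,\theta}(X)=\sum_{y,y'}\omega(y)\,\omega(y')\,e(-\theta y)\,\varphi(b+y+Xy').$$
We call $n$ *good* if $|K_{b,\theta}(0)|\ge Q^{-11}$ for some such $b$ and some minor $\theta$.

**Lemma 4.** *If $\theta$ is minor and $0<|X|\le Q$, then $|K_{b,\theta}(X)|\le Q^{-13}$.*

*Proof.* Collecting terms, we have $K_{b,\theta}(X)=\sum_jc_j\varphi(b+j)$, where $c$ is supported on $[-Q^8,Q^8]$ and
$$\hat c(\xi)=\hat\omega(\xi-\theta)\,\hat\omega(X\xi).$$
If $\mathrm{dist}(\xi-\theta)\ge1/R$, then (3) applies to the first factor. Otherwise,
$$\mathrm{dist}(X\xi)\ge\mathrm{dist}(X\theta)-Q/R\ge Q^{-4}-Q^{-5}\ge1/R,$$
so (3) applies to the second factor. Observation 3 with $\Lambda=1$ gives the claim. ∎

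A *subset sum instance of order $n$* consists of $a_0,\dots,a_n\in\mathbb N$ with $a_0\le Q$ and $a_1+\dots+a_n\le Q$. Its solutions are the vectors $x\in\{0,1\}^n$ for which $A(x)=\sum_{j=1}^n a_jx_j$ equals $a_0$.

**Lemma 5.** *Suppose $\mathrm{PMC}[\varphi]$ can be solved in polynomial time on path decompositions of width at most 14. For every large good $n$, a circuit of size $n^{O(1)}$ counts the solutions of all subset sum instances of order $n$.*

*Proof.* Fix witnesses $b,\theta$ for $n$, and write $K=K_{b,\theta}$. Let $N\le Q$ be the number of solutions, and let $S=\sum_xK(A(x)-a_0)$. By Lemma 4,
$$|S-N\,K(0)|\le Q^{-12}.\tag4$$
We approximate $S$ by four calls to the algorithm.

Let $\ell=6nr$, and let $h_1,\dots,h_\ell$ list each of $2^0,\dots,2^{6n-1}$ exactly $r$ times. For uniform $\beta\in\{0,1\}^\ell$, the number $y(\beta)=\sum_jh_j\beta_j$ has distribution $\omega$. Therefore,
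$$S=4^{-\ell}\sum_{x,\beta,\beta'}\Big(\prod_je(-\theta h_j)^{\beta_j}\Big)\varphi\big(f(x,\beta,\beta')\big),$$
where $f(x,\beta,\beta')=b+y(\beta)+(A(x)-a_0)\,y(\beta')$.

*The multiplicities.* We can write
$$f=\Big(b-a_0\sum_jh_j\Big)+\sum_jh_j\beta_j+\sum_jh_j\big(\beta'_jA(x)+(1-\beta'_j)a_0\big).$$
The first bracket is at least $Q^9-Q^8\ge0$. Read the bits of $x,\beta,\beta'$ in this order. Maintain a row vector consisting of $1$, the partial sum for $A(x)$, and the partial sum for $f$. It starts at $(1,0,0)$, and the first step also adds the constant bracket. Every step is a linear map with coefficients in $\mathbb N$. Padding with an unused coordinate gives a matrix representation of $f$.

*The weights.* Round the real and imaginary parts of $2^re(-\theta h_j)$ towards zero, obtaining a Gaussian integer $\gamma_j$. Then $|2^{-r}\gamma_j|\le1$ and $|2^{-r}\gamma_j-e(-\theta h_j)|\le2^{1-r}$. Define
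$$v(\beta)=\prod_{j:\beta_j=1}\gamma_j\prod_{j:\beta_j=0}2^r,\qquad S'=4^{-\ell}\,2^{-r\ell}\sum_{x,\beta,\beta'}v(\beta)\,\varphi\big(f(x,\beta,\beta')\big).$$
Replacing the factors one at a time gives $|S'-S|\le QH\ell\,2^{1-r}\le Q^{-12}$.

Write each factor of $v$ as a nonnegative integer combination of $1,\mathrm i,\mathrm i^2,\mathrm i^3$, and replace $\mathrm i$ by the $4\times4$ cyclic shift matrix. Use identity matrices for the bits of $x$ and $\beta'$. The first row $(v_0,v_1,v_2,v_3)$ of the resulting product satisfies $v=v_0+\mathrm iv_1-v_2-\mathrm iv_3$. Each $v_a$ thus has a matrix representation, and four applications of Lemma 1 compute $S'$ exactly.

*The circuit.* We hard-wire $r$, $b$, the numbers $\gamma_j$, and a Gaussian rational $\kappa$ with $|\kappa-K(0)|\le Q^{-13}$. These data depend only on $n$ and need $n^{O(1)}$ bits. By (4), $|S'-N\kappa|\le3Q^{-12}$, while $|\kappa|\ge Q^{-11}/2$. Hence, $|S'/\kappa-N|\le6/Q<1/2$, and rounding recovers $N$. ∎

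It remains to find good values of $n$. Let $E$ be the shift operator, $(E\varphi)(m)=\varphi(m+1)$. The next proof uses a pigeonhole construction of polynomials in the manner of Bloch and Pólya [1]. These polynomials have exponential degree, but they occur only in the analysis.

**Lemma 6.** *If $n$ is large and not good, there is a nonzero polynomial $B_n$ of degree less than $Q^3$, with coefficients in $\{-1,0,1\}$, such that $B_n(E)\varphi$ vanishes on $I_n=[2Q^9,\ Q^{10}/2]$.*

*Proof.* Let $D=Q^3$. For each set $W\subseteq\{0,\dots,D-1\}$, record the numbers
$$\sum_{j\in W,\ j\equiv a\ (\mathrm{mod}\ x)}j^{\,s}\qquad(x\in[Q],\ 0\le a<x,\ 0\le s<r).$$
These are at most $Q^2r$ integers between $0$ and $D^r$. Since $r=n^{O(1)}$, we have $(D^r+1)^{Q^2r}<2^D$. So two distinct sets have the same record.

Let $c$ be the difference of their indicator sequences, and let $B_n(z)=\sum_jc_jz^j$. Grouping terms by residue modulo $x$ shows that $\hat c$ and its first $r-1$ derivatives vanish at every rational with denominator $x\le Q$. The $r$-th derivative is bounded by $D(2\pi D)^r$. By Taylor's theorem, every $\xi$ within distance $2Q^{-4}$ of such a rational satisfies
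$$|\hat c(\xi)|\le D\,(4\pi/Q)^r\le D\,2^{-r}.\tag5$$

Put $\psi=B_n(E)\varphi$. Fix an integer $b\in[Q^9,Q^{10}-D]$ and consider
$$G(\theta)=\sum_y\omega(y)\,\psi(b+y)\,e(-\theta y)=\sum_jc_j\,K_{b+j,\theta}(0).$$
We claim that $|G(\theta)|\le Q^{-8}$ for all real $\theta$.

*Case (i): $\theta$ is minor.* Since $n$ is not good, the second expression gives $|G(\theta)|\le DQ^{-11}=Q^{-8}$.

*Case (ii): $\theta$ is not minor.* Then $\theta$ lies within $Q^{-4}$ of a rational with denominator at most $Q$. Write $G(\theta)=\sum_jg_j\varphi(b+j)$, where $g$ is supported on $[0,Q^8]$ and
$$\hat g(\xi)=\hat\omega(\xi-\theta)\,\hat c(\xi).$$
If $\mathrm{dist}(\xi-\theta)\ge1/R$, then (3) and $|\hat c|\le D$ give $|\hat g(\xi)|\le D2^{-r}$. Otherwise, (5) gives the same bound. By Observation 3, $|G(\theta)|\le DQ^{-13}\le Q^{-8}$.

This proves the claim. Applying (2) to the coefficients of $G$, we get $\omega(y)|\psi(b+y)|\le Q^{-8}$ for every $y$. Choose $y_0\in[0,Q^7/2)$ with $\omega(y_0)\ge Q^{-7}$. Then $|\psi(b+y_0)|\le1/Q$. As $\psi$ is integer-valued, $\psi(b+y_0)=0$. Letting $b$ vary covers all of $I_n$. ∎

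The recurrences in Lemma 6 depend on $n$. However, their intervals overlap enough that the first one propagates forever.

**Lemma 7.** *If only finitely many $n$ are good, then $\varphi$ is eventually quasi-polynomial.*

*Proof.* Choose $n_0\ge14$ such that Lemma 6 applies to all $n\ge n_0$. Recall that $I_n=[2^{9n+1},2^{10n-1}]$. Let $\psi=B_{n_0}(E)\varphi$. We claim that $\psi(m)=0$ for all $m\ge2^{9n_0+1}$.

Otherwise, let $m$ be the least counterexample. Then $m>2^{10n_0-1}$. Choose $n$ with $2^{10n-12}<m\le2^{10n-2}$. We have $n>n_0$ and
$$[m-2^{3n},\ m+2^{3n}]\subseteq I_n.$$
Let $\rho=\deg B_n$. Both $B_n$ and $B_{n_0}$ have degree less than $2^{3n}$, and polynomials in $E$ commute. Hence,
$$(B_n(E)\psi)(m-\rho)=(B_{n_0}(E)B_n(E)\varphi)(m-\rho)=0 .$$
By the minimality of $m$, the left side equals $\pm\psi(m)$. This is a contradiction.

Consequently, $\varphi$ eventually satisfies a linear recurrence with characteristic polynomial $B_{n_0}$. The series $\sum_m\varphi(m)z^m$ is therefore a rational function over $\mathbb Q$. The reciprocals of its poles are roots of $B_{n_0}$, so they are algebraic integers, and they form a set closed under conjugation over $\mathbb Q$. By (1), the series converges for $|z|<1$, so all of them have absolute value at most 1.

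Kronecker's theorem [10] states that a nonzero algebraic integer whose conjugates all have absolute value at most 1 is a root of unity. By partial fractions, for all large $m$ we thus have $\varphi(m)=\sum_\zeta p_\zeta(m)\zeta^m$, with finitely many roots of unity $\zeta$ and polynomials $p_\zeta$. Let $q$ be a common multiple of their orders. On each residue class modulo $q$, this expression is a polynomial. Its values are integers, so its coefficients are rational. ∎

*Proof of Theorem 3.* Suppose a polynomial-time algorithm exists. By Observation 2, $\varphi$ satisfies (1). By Lemma 7, infinitely many $n$ are good. For all large such $n$, Lemma 5 gives polynomial-size circuits that count subset sums of order $n$.

#SAT reduces parsimoniously to counting subset sums, by the textbook reductions through 3-CNF (see [7]). An instance with at most $n$ bits can be padded with zeros to order $n$, which multiplies its count by a known power of two. Hence, for some constant $c$ and every large good $n$, a circuit of size $n^{O(1)}$ solves #SAT on all formulas of size at most $n^{1/c}$. This gives $\#\mathrm P\subseteq\text{io-FP/poly}$. ∎

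**Remark 1.** The qualifier "infinitely many sizes" arises because an arbitrary $\varphi$ may be quasi-polynomial on extremely long intervals. If all large $n$ are good, the usual assumption $\#\mathrm P\not\subseteq\mathrm{FP/poly}$ suffices. By Lemma 6, this holds whenever every large $I_n$ contains $Q^3$ consecutive arguments with equal values, followed by an argument with a different value. Examples are $\lfloor\sqrt m\rfloor$ and the bit length of $m$.

## 7 Conclusions

We classified all ways of counting the models that coincide under projection by an integer function of their number. Under the hypotheses of Section 2, polynomials are single exponential in the treewidth, all other eventually quasi-polynomial functions are double exponential, and all remaining functions are intractable at constant width.

Our reduction for the last case is non-uniform, and we do not know whether $\mathrm{FP}\ne\#\mathrm P$ alone suffices for it. We also made no attempt to optimize the constant 14. Lemmas 3, 6, and 7 rely on integrality, so our classification does not cover real-valued functions evaluated to a given precision. Another open case is that of functions of several multiplicities, which arise when comparing formulas. There, the multivariate closure properties of [4] suggest a candidate boundary.
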